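# Optimal rate of Lipschitz control of the transport equation through a region with an entrance and an exit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd is transported by a bounded Lipschitz vector field. It is controlled by a second field, supported in a fixed bounded connected open set $\omega$, with Lipschitz constant at most $L$. The initial density is bounded, the target is any probability measure, and both have compact support.

Assume that both supports lie outside $\overline\omega$, and that the free dynamics joins them to $\omega$ transversally, through two disjoint discs of its smooth boundary. We prove that the target can be approached at time $T>T_0$ with Wasserstein error at most $L^Ce^{-L(T-T_0)}$, where $T_0$ is the minimal time. The exponent is exact for every finitely supported target. Without transversality, the error can decay as slowly as a power of $L$.

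If both supports lie inside a convex $\omega$, the error is at most $Ce^{-LT}$, and this order is attained when the target has an atom. The first upper bound also holds under bounded Lipschitz nonlocal interactions, provided the geometric condition survives all perturbations of that size and $T_0$ is replaced by its worst-case value.

## I. INTRODUCTION

Guiding a large population by acting on a small area is a basic problem in the management of pedestrians and of road traffic. When the agents are too many to be followed one by one, the crowd is represented by a measure that solves a continuity equation. We consider the model

$$\partial_t\mu+\nabla\cdot\big((v+\mathbb 1_\omega u)\mu\big)=0,\qquad \mu(0)=\mu^0. \tag{1}$$

Throughout the paper, the control set $\omega\subset\mathbb R^d$, $d\ge1$, is nonempty, bounded, open and connected, and $v$ is bounded and Lipschitz. The initial state $\mu^0$ and the target $\mu^1$ are compactly supported probability measures, and **$\mu^0$ has a density bounded by a constant $M$**. No regularity is asked of $\mu^1$.

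Duprez, Morancey and Rossi [1], [2] proved that (1) is approximately controllable between absolutely continuous measures by Lipschitz controls. Their geometric condition is that the flow of $v$ brings each point of $\operatorname{supp}\mu^0$ into $\omega$, and that the reversed flow does the same for $\operatorname{supp}\mu^1$. They also studied the minimal time [1], and computed it for convex $\omega$ [3]. For equations with interactions, local results are available: stabilization along a trajectory [4], and controllability of finitely many observables [5].

The results of [1]–[3] are qualitative. A Lipschitz control cannot reach a general target exactly, so its Lipschitz constant must blow up as the error tends to zero. The example in [1, Sec. V] points to a second source of blow-up, as the horizon approaches the minimal time. We determine how accuracy, time and Lipschitz constant are related.

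Let $\mathcal U_L$ be the set of controls that vanish outside $\omega$, are measurable in time, and are $L$-Lipschitz on $\mathbb R^d$ for the Euclidean norm. The best error in the Wasserstein distance $W_1$ is

$$\mathcal E(L,T):=\inf_{u\in\mathcal U_L}W_1(\mu(T),\mu^1).$$

We start with a crowd that is already in the control set.

**Theorem 1.** *Let $\omega$ be convex and contain the supports of $\mu^0$ and $\mu^1$. For each $T>0$ there is $C>0$ such that*

$$\mathcal E(L,T)\le Ce^{-LT}\qquad\text{for all }L\ge0.$$

*Conversely, $\mathcal E(L,T)\ge ce^{-LT}$ for some $c>0$ in each of the following cases:*

*(a) $\mu^1$ has an atom;*

*(b) $\operatorname{supp}\mu^1$ is disconnected, $\operatorname{supp}\mu^0$ is convex, and the density of $\mu^0$ has a positive lower bound on it.*

Our main result concerns a crowd that has to pass through $\omega$. For $\kappa\ge0$, a *$\kappa$-trajectory* is a Lipschitz curve $\gamma:\mathbb R\to\mathbb R^d$ with $|\dot\gamma-v(\gamma)|\le\kappa$ a.e. System (1) only requires $\kappa=0$. Positive values will account for interactions.

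**Condition $(D_\kappa)$ (Two doors).** The boundary of $\omega$ is smooth, with inner normal $n$, and the supports of $\mu^0,\mu^1$ do not meet $\overline\omega$. There are disjoint, smoothly embedded closed $(d-1)$-discs $D_0,D_1\subset\partial\omega$ such that:

(i) every $\kappa$-trajectory with $\gamma(0)\in\operatorname{supp}\mu^0$ meets $\overline\omega$ at a positive time, and its first contact point lies in $D_0$ and satisfies $v\cdot n>\kappa$;

(ii) every $\kappa$-trajectory with $\gamma(0)\in\operatorname{supp}\mu^1$ meets $\overline\omega$ at a negative time, and its first contact point in backward time lies in $D_1$ and satisfies $v\cdot n<-\kappa$.

*Remark 1.* Let $v$ be constant, let $\omega$ be smooth and convex, and let the supports lie outside $\overline\omega$. Then $(D_0)$ is equivalent to the geometric condition of [1]. The doors are the two parts of $\partial\omega$ lying over a large smooth convex compact subset of the projection of $\omega$ along $v$.

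Let $t^0_\kappa(p)$ be the largest time that a $\kappa$-trajectory from $p$ needs to reach $\overline\omega$. Define $t^1_\kappa(q)$ in the same way, backward in time. With $\Pi(\mu^0,\mu^1)$ the set of couplings, put

$$T_\kappa:=\inf_{\pi\in\Pi(\mu^0,\mu^1)}\ \big\|t^0_\kappa(p)+t^1_\kappa(q)\big\|_{L^\infty(\pi)}.$$

For $\kappa=0$, the best coupling pairs the agents that enter first with the targets that take longest to reach. This gives the minimal time of [3]; see also Remark 4.

**Theorem 2.** *Assume $(D_0)$.*

*(i) For each $\overline T>T_0$ there is $C>0$ such that*

$$\mathcal E(L,T)\le L^Ce^{-L(T-T_0)}\qquad\text{for all }L\ge2,\ T\in[T_0,\overline T].$$

*The constant $C$ depends on the two measures only through their supports and $M$.*

*(ii) If $\mu^1$ is finitely supported, then for every $T>T_0$*

$$\lim_{L\to\infty}-\frac1L\log\mathcal E(L,T)=T-T_0.$$

*Remark 2.* Under $(D_0)$ and for fixed $T>T_0$, an accuracy $\varepsilon\to0$ is therefore obtained with

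$$L=(1+o(1))\,\frac{\log(1/\varepsilon)}{T-T_0}.$$

For finitely supported targets this is optimal, including the constant. Section VI gives a target with bounded density for which it is optimal too. Other targets can be cheaper, since some are reached exactly.

Finally, we consider the interacting model proposed in [1]:

$$\partial_t\mu+\nabla\cdot\big((v+w[\mu(t)]+\mathbb 1_\omega u)\mu\big)=0,\qquad\mu(0)=\mu^0. \tag{2}$$

**Theorem 3.** *Assume $(D_\kappa)$. Assume also that $|w[\mu](x)|\le\kappa$ and $|w[\mu](x)-w[\nu](y)|\le\Lambda(|x-y|+W_1(\mu,\nu))$ for some $\Lambda\ge0$ and all $x,y,\mu,\nu$. For each $\overline T>T_\kappa$ there is $C>0$ with the following property. For all $L\ge2$ and $T\in[T_\kappa,\overline T]$, some $u\in\mathcal U_L$ gives a solution of (2) with*

$$W_1(\mu(T),\mu^1)\le L^Ce^{-L(T-T_\kappa)}.$$

If $(D_0)$ holds, then $(D_\kappa)$ holds for small $\kappa$, and $T_\kappa\le T_0+C\kappa$ (Remark 3). We do not claim that $T_\kappa$ is the minimal time of (2).

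The three upper bounds rest on one observation. When $(x,y)$ ranges over a monotone set, however irregular, the curves $e^{-Lt}x+e^{Lt}y$ are trajectories of an $L$-Lipschitz field. We lead the crowd towards a point of $\omega$ from one side and release it on the other side. Entrance times are then encoded in $\log|x|$ and exit times in $\log|y|$. A single Brenier plan decides both where and when each agent leaves, so the crowd is never cut into cells.

The link between monotone sets and $1$-Lipschitz maps is due to Minty [9]. Interpolation schedules that lower the Lipschitz constant of a velocity field have been studied in generative modeling [6], [7]. In particular, [6] obtains a constant that is logarithmic in the distortion of a given regular transport map. The isoperimetric obstruction in Theorem 1(b) is also known in that field [8]. These works involve neither a control region nor a minimal time.

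Section II contains the tools. Theorems 1, 2 and 3 are proved in Sections III, IV and V. Section VI gives examples.

## II. THE CONTINUITY EQUATION AND MONOTONE SETS

We write $B_r$ for the closed ball of radius $r$ centered at $0$. For $u\in\mathcal U_L$, Systems (1) and (2) have a unique solution. It is the push-forward of $\mu^0$ by the flow of the total velocity field [12], [4, Prop. 2.9]. If $X_p$ is the trajectory starting from $p$, then

$$W_1(\mu(T),\mu^1)=\min_{\pi\in\Pi(\mu^0,\mu^1)}\int|X_p(T)-q|\,d\pi(p,q). \tag{3}$$

Since $\omega$ is bounded, these trajectories stay during $[0,\overline T]$ in a bounded set that does not depend on $u$.

**Definition 1.** A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *monotone* if $(x-x')\cdot(y-y')\ge0$ for all $(x,y),(x',y')\in\Gamma$. It is *maximal monotone* if no larger set is monotone.

**Property 1 (see [9], [10]).** *Let $\alpha,\beta>0$. A monotone set $\Gamma$ is maximal if and only if $(x,y)\mapsto\alpha x+\beta y$ is a bijection from $\Gamma$ to $\mathbb R^d$. In that case*

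$$S_{\alpha,\beta}(\alpha x+\beta y):=\beta y-\alpha x$$

*defines a $1$-Lipschitz map of $\mathbb R^d$. Every $1$-Lipschitz map of $\mathbb R^d$ is the map $S_{1,1}$ of a unique maximal monotone set.*

The definition and the Lipschitz bound show that $S_{\alpha,\beta}(z)$ is continuous in $(\alpha,\beta)$. They also show that $S_{\alpha,\beta}$ depends continuously on $S_{1,1}$, for locally uniform convergence.

**Property 2 (see [11]).** *Let $\Gamma$ be maximal monotone, and let $K$ be closed and convex, with normal cones $N_K(x)$. If $x\in\operatorname{int}K$ for some $(x,y)\in\Gamma$, then $\{(x,y+m):(x,y)\in\Gamma,\ x\in K,\ m\in N_K(x)\}$ is maximal monotone.*

**Property 3 (Brenier's theorem, see [12]).** *Let $\nu^0,\nu^1$ be compactly supported probability measures, with $\nu^0$ absolutely continuous. There is a unique optimal coupling for the quadratic cost, called the Brenier plan. Its support lies in a maximal monotone subset of $\mathbb R^d\times\operatorname{conv}(\operatorname{supp}\nu^1)$. Among such pairs supported in a fixed compact set, the plan depends weakly continuously on $(\nu^0,\nu^1)$.*

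Our controls will give each agent the destination of a close neighbor. The next lemma bounds the resulting error. It is a truncated form of the $BV$ estimate of Alberti and Ambrosio [10]; see [13] for a related estimate for convex functions.

**Lemma 1.** *Let $\Gamma$ be maximal monotone, $0<h\le r$ and $\rho>0$. There is a Borel function $G\ge0$ with $\int_{B_r}G\le C_d\,hr^{d-1}$ such that*

$$\min\{1,|y'-y|/\rho\}\le G(x)$$

*whenever $(x,y),(x',y')\in\Gamma$, $|x|\le r$, $|y|\le\rho$ and $|x'-x|\le h$.*

*Proof.* Rescaling the two factors separately, we assume $r=\rho=1$. For $\lambda>0$, set $f(x+\lambda y):=y$ for $(x,y)\in\Gamma$. By Property 1, $f$ is a Lipschitz monotone map of $\mathbb R^d$. Comparing $(x,y)\in\Gamma$ with $(x-\lambda f(x),f(x))\in\Gamma$ gives $|f(x)|\le|y|$.

The singular values of $I+Df$ are at least $1$, so $\|Df\|\le2|\det(I+Df)|$. Since $\mathrm{id}+f$ is injective, the area formula gives

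$$\int_{B_R\cap\{|f|\le2\}}\|Df\|\le2|B_{R+2}|\qquad\text{for all }R>0. \tag{4}$$

Let $k$ range over the $2d$ vectors $\pm4\sqrt d\,h\,e_i$, and put

$$g_\lambda(x):=\mathbb 1_{\{|f(x)|\le1\}}\sum_k\min\{1,|f(x+k)-f(x)|\}.$$

Follow the segment from $x$ to $x+k$ until $f$ has moved by $1$. This shows that, for a.e. $x$ with $|f(x)|\le1$, each term is at most $|k|\int_0^1(\|Df\|\mathbb 1_{\{|f|\le2\}})(x+tk)\,dt$. Hence $\int_{B_1}g_\lambda\le C_dh$ by (4).

Now let $|z-x|\le2h$ and $a:=f(z)-f(x)$. Choose $k$ with $k\cdot a\ge4h|a|$. Monotonicity between $z$ and $x+k$ gives

$$(f(x+k)-f(x))\cdot(x+k-z)\ge a\cdot(x+k-z)\ge2h|a|,$$

so $|a|\le(2\sqrt d+1)|f(x+k)-f(x)|$. For small $\lambda$, this applies to $z=x+\lambda y$ and to $z=x'+\lambda y'$. We obtain $\min\{1,|y'-y|\}\le(4\sqrt d+2)g_\lambda(x)$. By Fatou's lemma, $G:=(4\sqrt d+2)\liminf_jg_{1/j}$ has the required properties. ∎

## III. PROOF OF THEOREM 1

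We first treat two measures in a ball, without drift.

**Proposition 1.** *Let $\nu^0,\nu^1$ be probability measures on $B_r$, with the density of $\nu^0$ at most $M'$, and let $\ell,\tau>0$. There is a continuous field, $\ell$-Lipschitz in space and supported in $B_{16r}$, whose flow $\Phi$ satisfies*

$$W_1(\Phi_\tau\#\nu^0,\nu^1)\le C_d\,r(1+M'r^d)e^{-\ell\tau}.$$

*Proof.* Let $\Gamma\subset\mathbb R^d\times B_r$ be a maximal monotone set carrying the Brenier plan. Put $\eta:=e^{-\ell\tau}$, $\alpha:=e^{-\ell t}$, $\beta:=\eta e^{\ell t}$ and $S_t:=S_{\alpha,\beta}$. For $t\in[0,\tau]$ we have $|S_t(z)|=|2\beta y-z|\le|z|+2r$.

Let $P$ be the projection onto $B_{3r}$. Let $\chi$ be a $\frac1{10r}$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $B_{6r}$ and to $0$ outside $B_{16r}$. Outside $B_{6r}$ we have $\|DP\|\le\frac12$ and $|\nabla\chi|\,|S_t\circ P|\le\frac12$. The field $\ell\chi\,S_t\circ P$ is therefore $\ell$-Lipschitz.

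Take $(x,y)$ in the support of the plan, and write $x=x'+\eta y'$ with $(x',y')\in\Gamma$. Then $|x'-x|\le\eta r$. The curve $\alpha x'+\beta y'$ stays in $B_{3r}$ and has velocity $\ell S_t$, so it is the trajectory starting from $x$. Lemma 1, with $h=\eta r$ and $\rho=2r$, gives

$$|\Phi_\tau(x)-y|=|\eta x'+y'-y|\le2r\eta+2rG(x).$$

We conclude by integrating with respect to the plan. ∎

*Proof of Theorem 1.* **Step 1: upper bound.** It suffices to treat large $L$. After a translation, $B_{16r}\subset\omega$ for some $r>0$. Let $Q$ be the convex hull of this ball and of the two supports, and let $\zeta\in C_c^\infty(\omega)$ equal $1$ on $Q$. We take $u=-\zeta v+\tilde u$, where $\tilde u$ is $\ell$-Lipschitz and $\ell:=L-\operatorname{Lip}(\zeta v)$.

Fix $\lambda\in(0,1)$ with $\lambda Q\subset B_r$. For a small constant $c>0$, the field $\tilde u=-c\ell\zeta(z)z$ contracts $Q$ by the factor $\lambda$ in a time $\tau_0=O(1/\ell)$. We then apply Proposition 1 to the two contracted measures, with $\tau=T-2\tau_0$. Finally we use $\tilde u=c\ell\zeta(z)z$ for a time $\tau_0$. This last flow sends the contracted target to $\mu^1$, and its Lipschitz constant is bounded independently of $L$. Since $e^{-\ell\tau}\le Ce^{-LT}$, the bound follows.

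**Step 2: lower bounds.** Let $u\in\mathcal U_L$ and $\delta:=W_1(\mu(T),\mu^1)$. By Grönwall's inequality, $p\mapsto X_p(T)$ and its inverse are $Ce^{LT}$-Lipschitz.

In case (a), let $m$ be the mass of an atom. By Markov's inequality, a set of agents of mass at least $m/2$ ends within $2\delta/m$ of it. The initial diameter of this set is at most $C\delta e^{LT}$. It is also bounded below, since the density of $\mu^0$ is at most $M$.

In case (b), split $\operatorname{supp}\mu^1$ into nonempty compact sets $A,A'$ at distance $3a>0$. Put

$$g(p):=\min\{1,(\operatorname{dist}(X_p(T),A)-a)_+/a\}.$$

Then $\mu^0(0<g<1)\le\delta/a$. Moreover $\mu^0(g=0)\ge\mu^1(A)-\delta/a$ and $\mu^0(g=1)\ge\mu^1(A')-\delta/a$. For small $\delta$, the Poincaré inequality on $\operatorname{supp}\mu^0$ gives $c\le\int|\nabla g|\,d\mu^0\le Ce^{LT}\delta$. ∎

## IV. PROOF OF THEOREM 2

We first connect the two doors to a point of $\omega$ (Proposition 2). We then choose the field near that point (Lemmas 3 and 4) and estimate the error (Proposition 3).

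In view of Theorem 3, we assume $(D_\kappa)$ and allow time-dependent drifts. A *drift* is a field $V(x,t)$, $t\in\mathbb R$, measurable in time, such that $V-v$ is bounded by $\kappa$ and $\Lambda$-Lipschitz in space. We fix $T\in[T_\kappa,\overline T]$ and a large parameter $\ell$. The constants $c,C>0$ and the lower threshold for $\ell$ depend only on $\omega,v,\kappa,\Lambda,M,\overline T$ and the two supports.

For a $\kappa$-trajectory $\gamma$ starting in $\operatorname{supp}\mu^0$, let $t(\gamma)$ be its first contact time with $\overline\omega$.

**Lemma 2.** *The times $t(\gamma)$ are bounded, the points $\gamma(t(\gamma))$ form a compact set $\Sigma_0\subset D_0$, and*

$$\operatorname{dist}(\gamma(t),\omega)\ge c\,(t(\gamma)-t)\qquad\text{for }0\le t\le t(\gamma). \tag{5}$$

*The same holds backward in time for $\mu^1$, with a compact set $\Sigma_1\subset D_1$.*

*Proof.* These curves form a compact set for locally uniform convergence. The function $t(\gamma)$ is lower semicontinuous because $\overline\omega$ is closed. It is upper semicontinuous because $\gamma$ enters $\omega$ just after $t(\gamma)$. This proves the first two claims.

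Let $\varphi$ be the signed distance to $\partial\omega$, positive in $\omega$. Near $\Sigma_0$ we have $v\cdot\nabla\varphi-\kappa\ge c$. This gives (5) when $t(\gamma)-t$ is smaller than a fixed constant. For the other values of $t$, the distance is bounded below by compactness. ∎

Enlarging the doors slightly, we assume that $\Sigma_i$ lies in the relative interior of $D_i$.

*Remark 3.* On bounded time intervals, a $\kappa$-trajectory stays within $C\kappa$ of the free trajectory with the same initial point. Under $(D_0)$, inequality (5) and transversality show that their contact times and contact points differ by $O(\kappa)$. Hence $(D_\kappa)$ holds for small $\kappa$, and $T_\kappa\le T_0+C\kappa$.

Join the centers of $D_0$ and $D_1$ by a smooth embedded arc through $\omega$, normal to $\partial\omega$ at its ends and containing a straight segment. A similarity of $\mathbb R^d$ changes neither times nor Lipschitz constants. We can thus assume that $B_3\subset\omega$, and that the arc meets $B_3$ exactly along the diameter from $-3e_1$ to $3e_1$, in this direction.

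Write $z=(z_1,\hat z)$ and define the cones

$$K:=\{z:|\hat z|\le-z_1\},\qquad K':=\{z\ne0:2|\hat z|\le-z_1\}.$$

The polar cone of $K$ is $-K$, and $K'\subset\operatorname{int}K$. Moreover

$$-z\cdot y\ge\tfrac12|z_1|y_1\ge\tfrac14|z||y|\qquad\text{for }z\in K',\ y\in-K. \tag{6}$$

Fix $\zeta\in C_c^\infty(B_3)$ equal to $1$ on $B_2$, and put

$$r_0:=\ell^{-2},\qquad\chi(z):=\min\Big\{1,\frac{\ell}{\ell-1}\big(1-\sqrt{|z|}\big)_+\Big\}.$$

Thus $\chi=1$ on $B_{r_0}$ and $\chi=0$ outside $B_1$. Given a field $Z$ and a drift $V$, define

$$F^0:=(1-\zeta)V+\ell(Z-\chi z),\qquad F^1:=(1-\zeta)V+\ell(Z+\chi z).$$

For $p\in\operatorname{supp}\mu^0$, let $\gamma^0_p$ be the trajectory of $F^0$ with $\gamma_p^0(0)=p$. For $q\in\operatorname{supp}\mu^1$, let $\gamma^1_q$ be the trajectory of $F^1$ with $\gamma^1_q(T)=q$.

**Proposition 2.** *There is a $\frac18$-Lipschitz field $Z$, independent of $\ell$ and $V$ and vanishing on $B_{1/4}$ and outside $\omega$, with the following property. For large $\ell$, there are times*

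$$0<s^0(p)\le t^0_\kappa(p)+C\frac{\log\ell}\ell,\qquad T>s^1(q)\ge T-t^1_\kappa(q)-C\frac{\log\ell}\ell \tag{7}$$

*such that $\gamma^0_p$ on $[0,s^0(p)]$, respectively $\gamma_q^1$ on $[s^1(q),T]$, satisfies:*

*(a) $|\gamma|\ge r_0/2$, with equality at $s^0(p)$, respectively at $s^1(q)$;*

*(b) whenever $\gamma\in B_1$, it lies in $K'$, respectively in $-K'$;*

*(c) $\gamma$ spends a time at most $C\ell^{-1}\log\ell$ within distance $1/\ell$ of $\omega$.*

*Proof.* **Step 1: construction of $Z$.** Let $k\ge0$ be smooth, zero on $[0,\frac14]$ and positive on $[\frac12,2]$. A partition of unity gives a smooth field $Y$ such that:

- $Y=0$ on $B_{1/4}$, $Y=-k(|z|)z$ on $K'\cap B_2$, and $Y=k(|z|)z$ on $(-K')\cap B_2$;
- along the arc, outside $B_{1/2}$, $Y$ is a positive multiple of the tangent;
- $Y\cdot n>0$ on $D_0$ and $Y\cdot n<0$ on $D_1$.

For small $\theta>0$, the flow of $Y$ gives coordinates $(\sigma,\xi)\in[0,3\theta]\times\{|\xi|<1+\theta\}$ on a collar of $D_0$. In these coordinates $Y=\partial_\sigma$, the door is $\{\sigma=0,\ |\xi|\le1\}$, and the arc meets the collar only along $\xi=0$. We add to $Y$ the field $-A\,g(\sigma,\xi)\,\xi\cdot\partial_\xi$. Here $A>0$, and $g\ge0$ is smooth, compactly supported in the interior of the collar, and equal to $1$ on $[\theta,2\theta]\times\{|\xi|\le1\}$. We modify $-Y$ near $D_1$ in the same way. For small $\theta$, the two collars and $B_3$ are disjoint.

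The orbits starting from $D_0$ now leave the collar with $|\xi|\le e^{-A\theta}$. For large $A$, they then follow the arc by continuous dependence. They stay in $\omega$ and reach the sphere $|z|=\frac32$ in the interior of $K'$, without meeting $B_1$. The backward orbits from $D_1$ behave symmetrically. We set $Z:=c_*\operatorname{dist}(\cdot,\omega^c)\,Y$, with $c_*>0$ small.

**Step 2: travel times.** The curve $\gamma=\gamma_p^0$ follows $V$ until it reaches $\Sigma_0$, at a time at most $t^0_\kappa(p)$. By (5), it has then spent a time at most $C/\ell$ within distance $1/\ell$ of $\omega$. Near $\Sigma_0$ and inside $\overline\omega$,

$$\frac{d}{dt}\varphi(\gamma)\ge c\,(1+\ell\varphi(\gamma)),\qquad|\dot\gamma|\le C(1+\ell\varphi(\gamma)).$$

Hence $\varphi(\gamma)$ reaches a fixed small level $\varphi_0$ within a time $C\ell^{-1}\log\ell$, at a point within $C\varphi_0$ of $\Sigma_0$. For small $\varphi_0$, such points form a compact subset of $\omega$ and lie on orbits of $Y$ starting from $D_0$.

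Outside $B_1$, in the time variable $\ell t$, the velocity is $Z+O(1/\ell)$. Since $Z$ and $Y$ have the same orbits in $\omega$, the curve reaches $K'\cap B_2$ within a further time $C/\ell$, without meeting $B_1$. In that set $\dot\gamma=-\ell(c_*\varphi k+\chi)\gamma$, and the coefficient in parentheses is bounded below. The curve thus moves radially, and reaches the radius $r_0/2$ within a time $C\ell^{-1}\log\ell$. The argument for $\gamma^1_q$ is the same, backward in time. ∎

In $B_{r_0}$ we have $F^0=-\ell z$ and $F^1=\ell z$. We can therefore define *labels* $\xi^0(p)\in K'$ and $\xi^1(q)\in-K'$ by

$$\gamma^0_p(t)=e^{-\ell t}\xi^0(p)\quad(t\ge s^0(p)),\qquad\gamma^1_q(t)=e^{\ell t}\xi^1(q)\quad(t\le s^1(q)). \tag{8}$$

Each label map is a multiple of a flow map at a fixed time, so it is continuous and injective. Moreover

$$|\xi^0(p)|=\frac{r_0}2e^{\ell s^0(p)},\qquad|\xi^1(q)|=\frac{r_0}2e^{-\ell s^1(q)}. \tag{9}$$

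Put $\nu^i:=\xi^i\#\mu^i$ for $i=0,1$.

**Lemma 3.** *(i) On each shell $\{r/2\le|x|\le r\}$, the measure $\nu^0$ has a density at most $\ell^Cr^{-d}$.*

*(ii) Let $\pi_V$ be the Brenier plan between $\nu^0$ and $\nu^1$. There is a constant $C_1$ such that, on its support,*

$$|x||y|\le\eta:=\ell^{C_1}e^{-\ell(T-T_\kappa)}.$$

*Proof.* (i) Define $t$ by $e^{-\ell t}r=r_0/2$. If the labels of $p,p'$ lie in the shell, then $s^0(p)$ and $s^0(p')$ belong to $[t-1/\ell,t]$. By Proposition 2(c), both trajectories are outside $\omega$ during $[0,t]$, except for a time $C\ell^{-1}\log\ell$. The field $F^0$ is $C\ell$-Lipschitz and equals $V$ outside $\omega$. Grönwall's inequality gives

$$|p-p'|\le\ell^C|\gamma^0_p(t)-\gamma^0_{p'}(t)|\le\ell^Cr^{-1}|\xi^0(p)-\xi^0(p')|.$$

The claim follows, since the density of $\mu^0$ is at most $M$.

(ii) Fix $(x,y)\in\operatorname{supp}\pi_V$. For any $(x',y')$ in this support, monotonicity and (6) give

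$$\tfrac14|x||y|<-x\cdot y-x'\cdot y'\le|x||y'|+|x'||y|.$$

Thus $x'\in A:=\{|\cdot|>|x|/8\}$ or $y'\in A':=\{|\cdot|>|y|/8\}$. As $A\times A'$ is a neighborhood of $(x,y)$,

$$\nu^0(A)+\nu^1(A')=1+\pi_V(A\times A')>1.$$

Consequently, every coupling of $\nu^0$ and $\nu^1$ gives positive mass to $A\times A'$. For each $\pi\in\Pi(\mu^0,\mu^1)$ we deduce

$$|x||y|\le64\,\big\||\xi^0(p)||\xi^1(q)|\big\|_{L^\infty(\pi)}.$$

By (7) and (9), $|\xi^0(p)||\xi^1(q)|\le\ell^Ce^{-\ell(T-t^0_\kappa(p)-t^1_\kappa(q))}$. It remains to take the infimum over $\pi$. ∎

Let $\mathcal S$ be the set of $1$-Lipschitz maps $S$ of $\mathbb R^d$ such that, for all $z$,

$$z-S(z)\in K,\qquad z+S(z)\in-K,\qquad|S(z)|^2\le|z|^2+4\eta.$$

This set does not depend on $V$. In terms of the maximal monotone set $\Gamma$ with $S_{1,1}=S$, the conditions read

$$\Gamma\subset K\times(-K),\qquad x\cdot y\ge-\eta\ \text{ on }\Gamma. \tag{10}$$

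We say that $S\in\mathcal S$ is *adapted to $V$* if $\operatorname{supp}\pi_V\subset\Gamma$.

**Lemma 4.** *For each drift $V$, some $S\in\mathcal S$ is adapted to $V$.*

*Proof.* On a subset of $\mathbb R^{d+1}$, consider the map that sends $(x+y,0)$ to $y-x$ for $(x,y)\in\operatorname{supp}\pi_V$, and sends $(0,2\sqrt\eta)$ to $0$. It is $1$-Lipschitz, by monotonicity and Lemma 3(ii). By Kirszbraun's theorem it has a $1$-Lipschitz extension to $\mathbb R^{d+1}$. The restriction of this extension to $\mathbb R^d\times\{0\}$ defines a maximal monotone set $\Gamma_1\supset\operatorname{supp}\pi_V$ on which $x\cdot y\ge-\eta$.

We now apply Property 2 in the second variable, and then in the first:

$$\begin{aligned}\Gamma_2&:=\{(x+m,y):(x,y)\in\Gamma_1,\ y\in-K,\ m\in K,\ m\cdot y=0\},\\ \Gamma&:=\{(x,y+m):(x,y)\in\Gamma_2,\ x\in K,\ m\in-K,\ m\cdot x=0\}.\end{aligned}$$

Both sets contain $\operatorname{supp}\pi_V$, which lies in $\operatorname{int}K\times\operatorname{int}(-K)$, so both are maximal monotone. The two operations leave the scalar product of a pair unchanged. Hence $\Gamma$ satisfies (10). ∎

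For $S\in\mathcal S$, put $S_t:=S_{e^{-\ell t},e^{\ell t}}$. Our control is

$$u:=-\zeta V+\ell\,(Z+\chi S_t). \tag{11}$$

**Proposition 3.** *Assume $\eta\le\ell^{-4}/16$, and let $S$ be adapted to $V$. Then $u\in\mathcal U_{\ell+C}$, and the solution of (1) with drift $V$ satisfies $W_1(\mu(T),\mu^1)\le\ell^C\eta$.*

*Proof.* **Step 1: the Lipschitz constant.** Write $z=e^{-\ell t}x+e^{\ell t}y$ with $(x,y)\in\Gamma$. Then $|S_t(z)|^2=|z|^2-4x\cdot y\le|z|^2+4\eta$. In particular $|S_t(z)|\le\frac32|z|$ for $|z|\ge r_0$. For a.e. $z$ with $r_0<|z|<1$, we get

$$\|D(\chi S_t)\|\le\frac\ell{\ell-1}\Big(1-\sqrt{|z|}+\frac34\sqrt{|z|}\Big)=\frac\ell{\ell-1}\Big(1-\frac14\sqrt{|z|}\Big).$$

The field $Z$ is $\frac18$-Lipschitz and vanishes on $B_{1/4}$. Therefore $Z+\chi S_t$ is $\frac\ell{\ell-1}$-Lipschitz, and $u\in\mathcal U_{\ell+C}$.

**Step 2: motion away from the origin.** With the same notation, $S_t(z)+z=2e^{\ell t}y$ and $z\cdot e^{\ell t}y\ge x\cdot y\ge-\eta$. By (6), and by symmetry,

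$$|S_t(z)+z|\le\frac{8\eta}{|z|}\ \text{ on }K',\qquad|S_t(z)-z|\le\frac{8\eta}{|z|}\ \text{ on }-K'. \tag{12}$$

Take $p,q$ such that $(x,y):=(\xi^0(p),\xi^1(q))\in\operatorname{supp}\pi_V$, and write $s^0=s^0(p)$, $s^1=s^1(q)$. By (9),

$$e^{\ell(s^0-s^1)}\le4\ell^4\eta\le\tfrac14, \tag{13}$$

so $0<s^0<s^1<T$. Let $\gamma$ be either $\gamma^0_p$ on $[t_1,t_2]=[0,s^0]$, or $\gamma^1_q$ on $[t_1,t_2]=[s^1,T]$. We claim that

$$|X_p(t_2)-\gamma(t_2)|\le\ell^C\big(|X_p(t_1)-\gamma(t_1)|+\eta\big). \tag{14}$$

By (12) and Proposition 2(a),(b), the curve $\gamma$ solves the controlled equation up to an error $16\ell^3\eta$ in the velocity. Suppose that $|X_p-\gamma|\le1/\ell$. The Grönwall rate is then at most $C\ell$ when $\gamma$ is within $1/\ell$ of $\omega$, and at most $C$ otherwise. By Proposition 2(c), its integral is at most $C\log\ell$. This proves (14) when its right-hand side is smaller than $1/\ell$. In the other case (14) holds with a larger $C$, since both curves stay in a fixed bounded set.

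**Step 3: motion near the origin.** Write $X_p(s^0)=e^{-\ell s^0}x'+e^{\ell s^0}y'$ with $(x',y')\in\Gamma$. By (14), this point is within $\ell^C\eta$ of $e^{-\ell s^0}x$, which lies in $K'$ and has norm $r_0/2$. The map $\frac12(\mathrm{id}+S_{s^0})$ is $1$-Lipschitz, so (12) gives $e^{\ell s^0}|y'|\le\ell^C\eta$. It follows that

$$|x'-x|\le\eta'|x|,\qquad\text{with }\eta':=\ell^C\eta.$$

We can assume $\eta'\le\frac14$, since otherwise the estimate of the proposition is trivial.

Put $\theta:=\min\{1,|y'-y|/|y|\}$, and suppose first that $\theta\le\frac14$. The function $e^{-\ell t}|x'|+e^{\ell t}|y'|$ is convex. By (9) and (13), it is at most $(\frac54)^2\frac{r_0}2<r_0$ at $s^0$ and at $s^1$. Since $V+u=\ell S_t$ in $B_{r_0}$, we obtain

$$X_p(t)=e^{-\ell t}x'+e^{\ell t}y'\qquad\text{for }t\in[s^0,s^1].$$

In particular

$$|X_p(s^1)-\gamma^1_q(s^1)|\le e^{\ell s^1}|y'-y|+e^{-\ell s^1}|x'|\le\theta+\ell^C\eta.$$

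A second use of (14) gives

$$|X_p(T)-q|\le\ell^C(\theta+\eta). \tag{15}$$

By boundedness, (15) also holds when $\theta>\frac14$.

**Step 4: integration.** By (9), the support of each $\nu^i$ is covered by $C\ell$ dyadic shells. Consider a pair of shells $r/2\le|x|\le r$ and $\rho/2\le|y|\le\rho$. On this pair $\theta\le2G(x)$, where $G$ is given by Lemma 1 with $h=\eta'r$. By Lemma 3(i), the integral of $G$ over the first shell with respect to $\nu^0$ is at most $\ell^C\eta'$.

The label maps pull $\pi_V$ back to a coupling of $\mu^0$ and $\mu^1$. We use this coupling in (3), apply (15), and sum over the $C\ell^2$ pairs of shells. ∎

*Proof of Theorem 2.* (i) Take $\kappa=0$, $V=v$ and $\ell=L-C$. If $L$ is large and $\eta\le\ell^{-4}/16$, the bound follows from Lemma 4 and Proposition 3. In the remaining cases it holds with $u=0$ and a larger exponent $C$, because the error is bounded.

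(ii) Fix $\theta>0$. The functions $t^0_0,t^1_0$ are continuous, by the proof of Lemma 2. Hence

$$O:=\{(p,q):t^0_0(p)+t^1_0(q)>T_0-\theta\}$$

is open in $\operatorname{supp}\mu^0\times\operatorname{supp}\mu^1$. The function $\pi\mapsto\pi(O)$ is positive and lower semicontinuous on the compact set $\Pi(\mu^0,\mu^1)$, so it has a minimum $m>0$. Choose $r>0$ such that, for each atom $q$, the backward free trajectories starting within $r$ of $q$ avoid $\overline\omega$ for a time $t^1_0(q)-\theta$.

Let $u\in\mathcal U_L$ have error $\delta<mr/2$, and let $N$ be the number of atoms. Apply Markov's inequality to an optimal coupling in (3). It gives an atom $q$ such that the set

$$A:=\{p:(p,q)\in O,\ |X_p(T)-q|\le2\delta/m\}$$

has mass at least $m/(2N)$. The agents of $A$ can be in $\overline\omega$ only during the interval

$$[\,T_0-t^1_0(q)-\theta,\ T-t^1_0(q)+\theta\,]. \tag{16}$$

Grönwall's inequality gives $\operatorname{diam}A\le C_\theta\,\delta\,e^{L(T-T_0+2\theta)}$. This diameter is bounded below, since the density of $\mu^0$ is at most $M$. Thus $\mathcal E(L,T)\ge c_\theta e^{-L(T-T_0+2\theta)}$ for every $\theta>0$. Together with (i), this proves (ii). ∎

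*Remark 4.* Let $\mu^1$ be any target satisfying $(D_0)$, and let $\max t^0_0\le T<T_0$. Every agent touches $\overline\omega$ by time $T$, while the interval (16) is empty for small $\theta$. The same argument, with $r$ chosen uniformly for $q\in\operatorname{supp}\mu^1$, gives $\inf_L\mathcal E(L,T)>0$. In this sense $T_0$ is the minimal time.

## V. PROOF OF THEOREM 3

The control (11) depends on the target only through the map $S$. We look for a map that is adapted to the drift it generates. As before, we take $\ell=L-C$, and it suffices to treat large $\ell$ with $\eta\le\ell^{-4}/16$.

The set $\mathcal S$ is nonempty and convex, and it is compact for locally uniform convergence. For $S\in\mathcal S$, let $\mu^S$ be the solution, starting from $\mu^0$, of the nonlocal continuity equation with velocity

$$(1-\zeta)(v+w[\mu(t)])+\ell(Z+\chi S_t).$$

Define the drift $V^S:=v+w[\mu^S(t)]$ for $t\in[0,T]$, and $V^S:=v$ at other times. Let $\mathcal R(S)$ be the set of maps adapted to $V^S$, that is,

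$$\mathcal R(S)=\Big\{S'\in\mathcal S:\int|S'(x+y)-(y-x)|\,d\pi_{V^S}=0\Big\}.$$

This set is convex, and it is nonempty by Lemma 4.

We check that $\mathcal R$ has closed graph. If $S^j\to S$, then $\chi S^j_t\to\chi S_t$ uniformly for each $t$, with a common bound. By Grönwall's inequality, the flows and the drifts $V^{S^j}$ converge uniformly. By (8), the label maps then converge uniformly too. Property 3 and Lemma 3(i) give $\pi_{V^{S^j}}\to\pi_{V^S}$ weakly, with supports in a fixed compact set. The equality defining $\mathcal R$ therefore passes to the limit.

By the Kakutani–Fan–Glicksberg theorem [14], a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. Take $S\in\mathcal R(S)$, and define $u$ by (11) with $V=V^S$. Then $\mu^S$ is the solution of (2) with control $u$. It also solves (1) with drift $V^S$, so Proposition 3 gives the result. ∎

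## VI. EXAMPLES

**The example of [1].** Let $d=1$, $v=1$, $\omega=(2,3)$, $\mu^0=\mathbb 1_{[0,1]}$ and $\mu^1=\frac12\mathbb 1_{[4,6]}$. The doors are the endpoints of $\omega$, and $T_0=4$. By Theorem 2, an $L$-Lipschitz control achieves an accuracy $\varepsilon<1$ at time

$$4+\frac{\log(1/\varepsilon)+C\log L}{L},$$

whenever $L\ge2$ and this time is at most $5$.

**Exact exponent for a bounded target density.** Keep the same data, but take $\mu^1=\mathbb 1_{[4,9/2]\cup[5,11/2]}$, so that $T_0=\frac72$. Let $T>T_0$. The flow is increasing, so the error is $\delta=\int_0^1|X_p(T)-Q(p)|\,dp$, where $Q$ is the increasing map sending $\mu^0$ to $\mu^1$.

Fix $\theta\in(0,\frac18)$ and suppose that $\delta<\theta^2$. Then $X_{1/2-\theta}(T)<5-2\theta$ and $X_{1/2+\theta}(T)>5-\theta$. The agents that end in $[5-2\theta,5-\theta]$ therefore start in $[\frac12-\theta,\frac12+\theta]$. They can be in $\omega$ only during $[\frac32-\theta,T-2+2\theta]$, so their mass is at least $\theta e^{-L(T-T_0+3\theta)}$. Each of them ends at distance at least $\theta$ from $\operatorname{supp}\mu^1$. Hence $\delta\ge\theta^2e^{-L(T-T_0+3\theta)}$, and the limit in Theorem 2(ii) holds for this target.

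**Transversality cannot be dropped.** Let $d=2$, $v=e_1$, $\mu^0=\mathbb 1_{[-3,-2]\times[0,1]}$ and $\mu^1=\delta_{(3,0)}$. Let $\omega$ be a smooth connected set that contains $(101,1)$ and coincides with the unit disc in $\{x_1\le100,\ x_2\ge-\frac12\}$. The geometric condition of [1] holds and $T_0=5$, but the top of the crowd grazes the disc.

Let $L\ge2$ and $5<T\le50$, and put $h:=1-x_2$ along a trajectory. As long as $0\le h\le L^{-2}$, we have $|u|\le Lh$, so the horizontal speed lies in $[\frac12,\frac32]$. The agent can be in $\omega$ only when $|x_1|\le\sqrt2/L$, hence for a time less than $6/L$. It follows that an agent with $h(0)\le e^{-6}L^{-2}$ keeps $h\le L^{-2}$, and ends at distance at least $\frac34$ from the target. Therefore $\mathcal E(L,T)\ge cL^{-2}$.

## VII. CONCLUSION

For a crowd of bounded density that crosses the control set transversally through two doors, the error decays at least like $e^{-L(T-T_0)}$, up to a power of $L$. The exponent is exact for finitely supported targets, and the construction tolerates bounded Lipschitz interactions under $(D_\kappa)$.

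Two questions remain open. We do not know whether the same rate holds when the entrance and exit points are transversal but cannot be enclosed in two disjoint discs. We also do not know the exact exponent for interacting crowds, where the position of the waiting agents affects the others.
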